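# A LOGARITHMIC LIMIT ON WHAT A USER CAN CONVEY IN MULTI-TURN CONVERSATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Language models do worse when a task is disclosed over several turns than when it is stated at once (Laban et al., 2026). Anonymous (2027) explains this by a closed loop in which the model counts its own responses as evidence about the user's intent. Errors persist under strong feedback and disappear under weak feedback. We ask how much a user can convey to such a model by the best possible strategy, including strategies that react to its answers.

We first prove a speed limit for arbitrary finite intent spaces and history-dependent response distributions. If each user message has bounded influence, then after an initial period the model's interpretation moves only a bounded distance each time the conversation doubles in length. This holds for greedy inference at every positive feedback weight, and for the exact next-token predictor.

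We then solve the problem asymptotically for tasks with $d$ binary constraints. If a greedy model attempts a full answer at each turn, the optimal user needs
$$(1-\lambda\alpha/\kappa)^{-(1/2+o(1))d}$$
turns, where $\lambda\alpha<\kappa$ compares the self-reinforcement of one constraint with the evidence in one user message. In a single turn, $O(d)$ messages suffice. After polynomially many turns, no user can bring the fraction of satisfied constraints appreciably above chance. Short deferrals and a bounded number of recaps leave this barrier in place, whereas forgetting old responses or snowballing removes it.

## 1 INTRODUCTION

Users seldom state a whole task in their first message. Laban et al. (2026) measure the cost: revealing an instruction piece by piece lowers performance by 39% on average. They trace the loss to long responses that attempt a solution early, guess the missing requirements, and are then relied upon. Later experiments find that such guesses survive explicit clarification (Lin et al., 2026) and spread through the model's own history (Huang et al., 2026).

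Anonymous (2027) gives a theory of this effect. The model scores candidate intents using the user's messages and, with weight $\lambda$, its own responses. The user is assumed not to react. With two intents there is a threshold: above it an error can last forever, and below it the error probability decays exponentially. This suggests that a conversation is safe if the user can overturn any single wrong guess, and safer still if the user notices mistakes and corrects them. Appx. A discusses further related work.

We show that neither is enough when a task has many requirements. The evidence for a wrong guess grows with its age. While the user corrects one guess, all the others grow older, so each correction multiplies the length of the conversation. Our main result is that no way of encoding, ordering or adapting the messages avoids this. Our contributions are:

- **A general speed limit (Sec. 3).** Between turns $s$ and $T$, the interpretation moves a distance $O(\log(T/s))$, plus a start-up term. Distance is measured by how distinguishable the responses are. The user may be fully adaptive.
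- **The exact cost of conveying a task (Sec. 4).** For tasks made of binary constraints, we determine the best achievable accuracy at every horizon, and the exponent of the number of turns needed for success. That number is exponential in the response length.
- **A separation among mitigations (Sec. 5).** Constant-factor changes in the balance of evidence leave the cost exponential. Two interventions that change how evidence accumulates make it nearly linear.

## 2 CLOSED-LOOP INFERENCE WITH AN ADAPTIVE USER

**Intent inference.** The user has an intent $z^\star$ in a set $\mathcal Z$ of size $K$. The model starts from a score $S_0$, which contains its log-prior and any opening message. In round $t\ge1$, it responds with $A_t\sim p_t(\cdot\mid\hat z_{t-1})$, and the user replies with $U_t\sim p_{\mathrm U,t}(\cdot\mid z^\star)$. The score becomes
$$S_t(z)=S_{t-1}(z)+\lambda\log p_t(A_t\mid z)+g_t(z),\qquad g_t(z):=\log p_{\mathrm U,t}(U_t\mid z),\tag{1}$$
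where $\lambda>0$. For $t\ge0$, the estimate $\hat z_t$ is drawn with fresh randomness from
$$\pi_t(z)\propto e^{\beta S_t(z)},\qquad\beta\in(0,\infty].$$
At $\beta=\infty$, $\pi_t$ is uniform on the maximizers. Alphabets are countable and the kernels are strictly positive. Both kernels may depend on everything said earlier.

**Two cases of interest.** The *greedy* case $\beta=\infty$ is the estimator of Anonymous (2027), here with reactive users and history-dependent responses allowed.

The case $\lambda=\beta=1$ is the *exact next-token predictor*. Any positive joint law of an intent and a transcript factors into a prior and kernels $p_t,p_{\mathrm U,t}$. Then $\pi_t$ is its posterior, and the model responds according to its conditional law
$$\bar p_t:=\textstyle\sum_w\pi_{t-1}(w)\,p_t(\cdot\mid w).$$
Both cases satisfy $\lambda\beta\ge1$.

**The user's budget.** Write $\operatorname{osc}f=\max f-\min f$. A *budget* is a deterministic sequence $m_t$ with
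$$\operatorname{osc}S_0+\textstyle\sum_{r\le t}\operatorname{osc}g_r\le m_t.$$
If the user's log-likelihood ratios are bounded by $M$, we may take $m_t=m_0+Mt$. No such bound is placed on responses.

**Compositional tasks.** For exact results, let $\mathcal Z=\{\pm1\}^d$, let $z^\star$ be uniform, and let $S_0=0$. Each coordinate is one constraint. A response lies in $\{0,\pm1\}^d$ and has independent coordinates, with
$$\mathbb P(A(i)=0\mid z)=1-q,\qquad\mathbb P(A(i)=v\mid z)=q\,\frac{e^{hvz(i)}}{2\cosh h}\quad(v=\pm1).$$
Thus a response takes a position on $\ell:=qd$ constraints on average, with reliability $h>0$. The case $q=1$ is a full answer attempt. A stated constraint carries KL divergence $\alpha:=2h\tanh h$.

The user speaks through a fixed finite channel $W(u\mid x)>0$. In round $t$, the user picks an *encoder* $f_t$ from $\mathcal Z$ to the channel inputs, as any function of the transcript so far, including $A_t$. The model interprets the message correctly, so $p_{\mathrm U,t}(\cdot\mid z)=W(\cdot\mid f_t(z))$. This class contains all error-correcting codes and all feedback schemes. A user is *itemized* if each $f_t$ depends on at most one coordinate $i_t$, which that round *addresses*. Put
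$$\kappa:=\max_{x,x'}\mathrm{KL}\big(W(\cdot\mid x)\,\|\,W(\cdot\mid x')\big)>0,\qquad M:=\max_{u,x,x'}\log\frac{W(u\mid x)}{W(u\mid x')}.$$

**Research objective.** We study three questions.

1. *How fast can any user move the model's interpretation?* (Sec. 3)
2. *How many turns does the best user need to convey a task?* (Sec. 4)
3. *Which interventions change the order of that number?* (Sec. 5)

## 3 A SPEED LIMIT FOR CLOSED-LOOP INFERENCE

This section allows any finite intent space and any response kernels. We measure how different two interpretations are by the Bhattacharyya distance between their responses:
$$B_r(z,z'):=-\log\sum_v\sqrt{p_r(v\mid z)\,p_r(v\mid z')}.$$

**Later interpretations stay close to earlier ones.** The first result bounds how far apart the interpretations at two times can be. It uses only the user's budget, so it holds even if the $g_t$ are chosen adversarially.

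**Theorem 3.1** (Two-time inequality). *Suppose $\lambda\beta\ge1$. For $1\le s\le t$ and $\delta\in(0,1)$, with probability at least $1-3\delta$,*
$$\sum_{r=1}^sB_r(\hat z_s,\hat z_t)\le\frac{m_s+m_t}{2\lambda}+2\log\frac K\delta.$$

The proof is in Appx. C.1. Both estimates must explain the past responses almost as well as the model's own predictions did. Two very different intents cannot both do so. Applying the theorem at times $s,2s,4s,\dots$ gives the speed limit.

**Corollary 3.2** (Logarithmic speed limit). *Suppose $\lambda\beta\ge1$ and $m_t=m_0+Mt$. Let $\rho$ be a metric on $\mathcal Z$ with $\rho\le B_r$ for all $r$ and all histories. For $1\le s\le T$, with probability at least $1-\delta$,*
$$\rho(\hat z_s,\hat z_T)\le\frac{3M}{2\lambda}\Big\lceil\log_2\frac Ts\Big\rceil+\frac{2m_0/\lambda+4\log(12K/\delta)}{s}.$$

The proof is in Appx. C.2. The user's budget grows linearly with $T$, but the distance it buys grows only logarithmically.

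**A sharp form for greedy inference.** For $0<\theta<1/\lambda$, define
$$D_r^\theta(w,z):=-\frac1\theta\log\sum_vp_r(v\mid w)^{1-\theta\lambda}\,p_r(v\mid z)^{\theta\lambda}.$$
This is $\lambda$ times a Rényi divergence. As $\theta\to0$, it tends to $\lambda\,\mathrm{KL}(p_r(\cdot\mid w)\|p_r(\cdot\mid z))$.

**Theorem 3.3** (The user pays for every past disagreement). *Let $\beta=\infty$. Suppose that always $\operatorname{osc}g_t\le M$ and $\max_z\mathrm{KL}(p_{\mathrm U,t}(\cdot\mid z^\star)\|p_{\mathrm U,t}(\cdot\mid z))\le\kappa$. With probability at least $1-\delta$, simultaneously for all $t$,*
$$\sum_{r=1}^tD_r^\theta(\hat z_{r-1},\hat z_t)\le\Big(\kappa+\frac{\theta M^2}2\Big)t+\frac1\theta\log\frac K\delta.$$

The proof is in Appx. C.3. The current interpretation is charged for its disagreement with every earlier one, and the user's evidence must cover the total.

## 4 THE EXACT COST OF CONVEYING A TASK

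We now turn to compositional tasks. Let $a:=\lambda\alpha q$, the rate at which a guess about one constraint reinforces itself.

**Assumption 4.1.** The parameters $\lambda,\beta,h,W$ are fixed and $d\to\infty$. The value $q=q_d\in(0,1]$ satisfies $\ell/\log d\to\infty$ and $\limsup a<\kappa$.

The condition $a<\kappa$ says that the user can overturn any one wrong guess. It is the recovery side of the two-intent threshold of Anonymous (2027). For $d$ constraints, that paper's recovery theorem requires $ad<\kappa$, while its lock-in condition holds for all users only if $a>\kappa$. Assumption 4.1 lies between the two.

Let $F_T$ be the fraction of coordinates on which $\hat z_T$ agrees with $z^\star$. Define
$$\Gamma:=\log\frac{\kappa}{\kappa-a},\qquad\Phi(T):=\min\Big\{1,\ \frac12+\frac{\log T}{\Gamma d}\Big\},\qquad C:=\frac{3M}{2\lambda(1-1/\cosh h)\log2}.$$
We write $o_P(1)$ for a term that tends to zero in probability.

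**Theorem 4.2** (Optimal accuracy at every horizon). *Under Assumption 4.1, let $T=T_d\ge1$ be any sequence of horizons.*

*(a) If $\beta=\infty$, every sequence of users has $F_T\le\Phi(T)+o_P(1)$. For itemized users, this holds for every $\beta\in(0,\infty]$.*

*(b) For every $\beta\in(0,\infty]$, there are itemized users with $F_T\ge\Phi(T)-o_P(1)$. If $\log T\ge(\frac12+\eta)\Gamma d$ for a fixed $\eta>0$, they achieve $\mathbb P(\hat z_T=z^\star)\to1$.*

*(c) If $\lambda\beta\ge1$, every sequence of users has $F_T\le\frac12+C\,\frac{\log T}{\ell}+o_P(1)$.*

The proof is in Appx. D.

**Where the exponent comes from.** The model guesses half of the constraints correctly by chance. A wrong guess held until round $t$ has a lead of about $at$. A user who starts correcting it at round $t'$ finishes when $\kappa(t-t')=at$, that is, at $t=e^\Gamma t'$. Correcting $k$ guesses in sequence therefore takes about $e^{\Gamma k}$ rounds.

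One might hope to do better, because a coded message gives evidence against all wrong intents at once. Part (a) shows that for the greedy model this does not improve the exponent.

**Corollary 4.3** (Exponential separation). *Under Assumption 4.1, let $T^\star$ be the least $T$ at which some user achieves $\mathbb P(\hat z_T=z^\star)\ge\frac12$. For greedy inference,*
$$\log T^\star=\Big(\frac12+o(1)\Big)\,d\,\log\frac{1}{1-\lambda\alpha\ell/(\kappa d)}.\tag{2}$$
*The same formula holds for every $\beta$ if users are itemized. For the exact next-token predictor and arbitrary users, $\log T^\star=\Theta(\ell)$.*

*In contrast, the single-turn estimator, which maximizes the user evidence alone, succeeds with probability tending to one from $O(d)$ coded messages or $O(d\log d)$ itemized messages.*

**Every positive feedback weight is costly.** With full answer attempts, Eq. (2) gives $T^\star=(1-\lambda\alpha/\kappa)^{-(1/2+o(1))d}$. For example, if a user message is twice as strong as the reinforcement of one constraint, each corrected constraint doubles the conversation. The two-intent threshold is the point at which the base of this exponential becomes infinite.

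**The cost is exponential in response length.** If $\log d\ll\ell\ll d$, Eq. (2) becomes
$$T^\star=\exp\Big((1+o(1))\frac{\lambda\alpha\ell}{2\kappa}\Big).$$
Responses that touch only $\log^2d$ constraints already make the cost superpolynomial. This offers a mechanism for the link between verbosity and failure reported by Laban et al. (2026).

## 5 IMPLICATIONS FOR MITIGATING MULTI-TURN DEGRADATION

We use the interventions as formalized by Anonymous (2027), and add a memory window.

**Deferral and recap.** *Deferral by $n$* delivers $n$ user messages before the first response. A *recap* adds the evidence of all original user messages so far to the score once more. Its time may be chosen from the transcript.

**Proposition 5.1** (Interventions that keep the barrier). *Suppose Assumption 4.1 holds and $\lambda\beta\ge1$. With deferral by $n=n_d$ and at most $k$ recaps, where $k$ is fixed, every sequence of users has*
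$$F_T\le\frac12+\sqrt{\frac{Mn}{2d}}+(k+1)\,C\,\frac{\log T}{\ell}+o_P(1).$$

The proof is in Appx. E.1. To beat chance within polynomially many turns, deferral must last $\Omega(d)$ messages. Up to a constant factor, that is long enough to state the whole task.

**Forgetting and snowballing.** A *window of length $w$* keeps all user evidence but only the last $w$ responses. *Snowballing* repeats all earlier user messages in each round, so the message of round $r$ has weight $T-r+1$ at time $T$.

**Proposition 5.2** (Interventions that remove the barrier). *For every fixed $\lambda$ and $\beta$, and any $q$, a non-reactive itemized user achieves $\mathbb P(\hat z_T=z^\star)\to1$ in $T=O(d(w+\log d))$ rounds with a window of length $w$, and in $T=O(d\log d)$ rounds with snowballing.*

The proof is in Appx. E.2. For a greedy model, dividing $\lambda$ by any constant leaves the cost exponential in $\ell$. Keeping full weight on a bounded number of recent responses makes it nearly linear in $d$.

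## 6 CONCLUSION

In closed-loop inference, the cost of correcting a guess grows with the time the model has held it. When responses are much longer than user messages, this limits every user to logarithmic progress, and for compositional tasks we have determined the rate. A model can therefore stay lost for exponentially long even though the user could correct any one of its errors.

## A RELATED WORK

**Closed-loop inference.** The closest work is Anonymous (2027), which builds on the Bayesian view of in-context learning (Xie et al., 2022). The score in Eq. (1), the two-intent threshold, and the use of exponential supermartingales for single margins come from that paper. It gives sufficient conditions for recovery and lock-in under a given non-reactive user, and leaves reactive corrections open. We optimize over reactive users and let the task grow.

**Self-confirming learners.** Ortega et al. (2021) show that sequence models can mistake their own actions for evidence. Swamy et al. (2022) study the resulting latching and exhibit phase transitions. Related long-run effects arise under confirmatory bias and misspecified learning (Rabin & Schrag, 1999; Esponda et al., 2021). These works mainly ask where beliefs or behavior converge. We ask how fast an optimal outside source can move them.

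**Slow learning dynamics.** Panageas et al. (2023) construct a potential game in which each switch of fictitious play takes much longer than the last. Their slowdown also comes from accumulated history, but it concerns one uncontrolled game. Zhang et al. (2023) steer no-regret learners using payments. The multiplicative schedule in Theorem 4.2(b) is that of linearly deteriorating jobs (Mosheiov, 1994).

**Techniques.** The first steps of Theorems 3.1 and 3.3 are forms of the fact that exponential weights and follow-the-leader have nonnegative regret (see Gofer & Mansour, 2016). Square roots of likelihood ratios are a standard tool in density estimation (Barron & Cover, 1991). The constant $\kappa$ also governs the feedback error exponent of Burnashev (1976).

## B DISCUSSION

**What is exact.** The exponent is exact for greedy inference with arbitrary users, and for every $\beta$ with itemized users. For finite $\beta$ and arbitrary users, we determine only its order, and only when $\lambda\beta\ge1$. The lower bounds cover non-reactive users, but we do not determine their optimal exponent.

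**Scope.** The theorems concern Eq. (1), and we report no experiments. The exponential separation needs responses that keep adding evidence and that carry much more of it than a user message does. A system that discounts repeated or old responses can escape it, as Proposition 5.2 shows. The theory makes a testable prediction: the number of corrections needed to overturn an assumption should grow with the number of responses that have relied on it.

## C PROOFS FOR SECTION 3

Let $\mathcal F_t$ contain $z^\star$ and everything that happens before $\hat z_t$ is drawn. Given $\mathcal F_{t-1}$, the response $A_t$ has law $\bar p_t$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

### C.1 Proof of Theorem 3.1

Define $L_t(z):=\prod_{r\le t}p_r(A_r\mid z)/\bar p_r(A_r)$.

**Step 1: A selected intent explains the past responses.** Let $\Psi_t:=\beta^{-1}\log\sum_ze^{\beta S_t(z)}$, with $\Psi_t:=\max S_t$ if $\beta=\infty$. For finite $\beta$, Jensen's inequality and $\lambda\beta\ge1$ give
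$$\Psi_r-\Psi_{r-1}\ge\min g_r+\frac1\beta\log\sum_w\pi_{r-1}(w)\,p_r(A_r\mid w)^{\lambda\beta}\ge\min g_r+\lambda\log\bar p_r(A_r).$$
For $\beta=\infty$, the same bound follows by evaluating $S_r$ at the maximizer $w$ of $S_{r-1}$ with the largest $p_r(A_r\mid w)$.

Also $\Psi_0\ge\min S_0+\beta^{-1}\log K$. Summing and subtracting from $S_t(z)$ yields
$$S_t(z)-\Psi_t\le m_t+\lambda\log L_t(z)-\beta^{-1}\log K.\tag{3}$$

Take $z=\hat z_t$. If $\beta=\infty$, the left side is zero. Otherwise it equals $\beta^{-1}\log\pi_t(\hat z_t)$, which is at least $\beta^{-1}\log(\delta/K)$ with probability at least $1-\delta$. Since $\beta^{-1}\le\lambda$, in both cases
$$\log L_t(\hat z_t)\ge-m_t/\lambda-\log(1/\delta)\tag{4}$$
with probability at least $1-\delta$. The same holds at time $s$.

**Step 2: Two distant intents cannot both explain them.** Fix $z,z'$. Given $\mathcal F_{r-1}$, the variable
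$$e^{B_r(z,z')}\,\frac{\sqrt{p_r(A_r\mid z)\,p_r(A_r\mid z')}}{\bar p_r(A_r)}$$
has mean exactly one. The variable $\sqrt{p_r(A_r\mid z')/\bar p_r(A_r)}$ has mean at most one, by Cauchy–Schwarz. Multiplying the former over $r\le s$ and the latter over $s<r\le t$ gives
$$\mathbb E\Big[\sqrt{L_s(z)L_t(z')}\;e^{\sum_{r\le s}B_r(z,z')}\Big]\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, every pair satisfies
$$\sum_{r\le s}B_r(z,z')\le\log\frac{K^2}\delta-\frac12\log L_s(z)-\frac12\log L_t(z').$$
Take $(z,z')=(\hat z_s,\hat z_t)$ and apply Eq. (4) at both times. ∎

### C.2 Proof of Corollary 3.2

Let $J=\lceil\log_2(T/s)\rceil$ and $s_j=\min\{2^js,T\}$. For $0\le j<J$, apply Theorem 3.1 to $(s_j,s_{j+1})$ with parameter $\delta2^{-j}/6$. The total failure probability is at most $\delta$. Since $s_j=2^js$ and $s_{j+1}\le2s_j$,
$$\rho(\hat z_{s_j},\hat z_{s_{j+1}})\le\frac{3M}{2\lambda}+\frac{m_0/\lambda+2\log(6K/\delta)+2j\log2}{2^js}.$$
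Sum over $j$, using the triangle inequality and $\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$. ∎

### C.3 Proof of Theorem 3.3

Let $I_r:=S_r-S_{r-1}$ and $\xi_r(z):=I_r(z)-I_r(\hat z_{r-1})$.

**Step 1: A pathwise inequality.** Greedy selection gives $S_r(\hat z_r)\ge S_{r-1}(\hat z_{r-1})+I_r(\hat z_{r-1})$. Summing over $r\le t$ yields
$$\sum_{r\le t}\xi_r(\hat z_t)\ge S_0(\hat z_0)-S_0(\hat z_t)\ge0.\tag{5}$$

**Step 2: A supermartingale for each intent.** Fix $z$, and condition on $\mathcal F_{r-1}$, $\hat z_{r-1}=w$ and $A_r$. The user term $g_r(z)-g_r(w)$ lies in $[-M,M]$. Its mean is
$$\mathrm{KL}\big(p_{\mathrm U,r}(\cdot\mid z^\star)\|p_{\mathrm U,r}(\cdot\mid w)\big)-\mathrm{KL}\big(p_{\mathrm U,r}(\cdot\mid z^\star)\|p_{\mathrm U,r}(\cdot\mid z)\big)\le\kappa.$$
Apply Hoeffding's lemma, and then average over $A_r\sim p_r(\cdot\mid w)$:
$$\mathbb E\big[e^{\theta\xi_r(z)}\mid\mathcal F_{r-1},\hat z_{r-1}\big]\le\exp\big(\theta\kappa+\theta^2M^2/2-\theta D_r^\theta(\hat z_{r-1},z)\big).$$
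By Ville's inequality and a union bound, with probability at least $1-\delta$, for all $z$ and $t$,
$$\sum_{r\le t}\big[\xi_r(z)+D_r^\theta(\hat z_{r-1},z)-\kappa-\theta M^2/2\big]\le\theta^{-1}\log(K/\delta).$$
Take $z=\hat z_t$ and use Eq. (5). ∎

## D PROOFS FOR SECTION 4

Let $\Delta$ be the Hamming distance. "With high probability" means with probability tending to one as $d\to\infty$. Set
$$t_0:=\Big\lfloor d\sqrt{(\log d)/\ell}\Big\rfloor,\qquad\text{so that}\quad t_0=o(d),\quad qt_0/\log d\to\infty.$$
Fix $\varepsilon\in(0,\frac14)$ with $(1+2\varepsilon)\limsup a<\kappa$, and put
$$c:=\frac{(1-2\varepsilon)a}{(1+\varepsilon)\kappa},\qquad\Gamma_-:=-\log(1-c),\qquad\Gamma_+:=-\log\Big(1-\frac{(1+2\varepsilon)a}\kappa\Big).$$
Since $a/\kappa$ stays away from one, $\Gamma_\pm/\Gamma\to1$ as $\varepsilon\to0$, uniformly in large $d$. All of $c,\Gamma,\Gamma_\pm$ are of order $q$. Hence
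$$\frac{\log(1/c)}{\Gamma_-}=o(d),\qquad\frac{\log d}{\Gamma_+}=o(d).\tag{6}$$

### D.1 Two preliminary lemmas

**Lemma D.1** (Early estimates are near chance). *If $\hat z_t$ is drawn after $n$ user messages, then $\mathbb P(F_t\ge\frac12+x)\le e^{Mn-2x^2d}$ for $x>0$.*

*Proof.* The probability of a sequence of messages and estimates depends on $z^\star$ only through $n$ factors of the form $W(u\mid f(z^\star))$. Replacing $z^\star$ by a fixed intent changes their product by a factor of at most $e^{Mn}$. So the law of $(z^\star,\hat z_t)$ is at most $e^{Mn}$ times a law in which $z^\star$ is uniform and independent of $\hat z_t$. Under that law $dF_t$ is $\mathrm{Bin}(d,\frac12)$, and Hoeffding's inequality applies. ∎

**Lemma D.2** (Geometric growth). *Let $j_0\ge1$ be an integer and $1\le\tau_1\le\dots\le\tau_k\le T$. Put $P_j=\tau_1+\dots+\tau_j$. If $cP_j\le\tau_j$ for $j_0<j\le k$, then $k\le j_0+\log(T/c)/\Gamma_-$.*

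*Proof.* Assume $k>j_0$. Since $\tau_j=P_j-P_{j-1}$, the hypothesis says $P_j\ge e^{\Gamma_-}P_{j-1}$. Hence $T\ge cP_k\ge c\,e^{(k-j_0)\Gamma_-}$. ∎

### D.2 Proof of Theorem 4.2(a) for arbitrary users

**Step 1: Specialize Theorem 3.3.** For compositional tasks,
$$D_r^\theta(w,z)=-\frac{\Delta(w,z)}\theta\log(1-q+q\chi_\theta)\ge\Delta(w,z)\,q\,\frac{1-\chi_\theta}\theta,\qquad\chi_\theta:=\frac{\cosh((1-2\theta\lambda)h)}{\cosh h}.$$
As $\theta\to0$, $(1-\chi_\theta)/\theta\to\lambda\alpha$. Choose $\theta$, independent of $d$, with $D_r^\theta\ge(1-\varepsilon)a\Delta$ and $\theta M^2/2\le\varepsilon\kappa$. Theorem 3.3 with $\delta=(2/e)^d$ shows that, with high probability, for all $t$,
$$(1-\varepsilon)a\sum_{r=0}^{t-1}\Delta(\hat z_r,\hat z_t)\le(1+\varepsilon)\kappa t+d/\theta.\tag{7}$$

Let $E:=\lfloor(\frac12-\varepsilon)d\rfloor$. By Lemma D.1 and a union bound, with high probability $\Delta(\hat z_r,z^\star)\ge E$ for all $r\le t_0$. We work on these two events.

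**Step 2: Record times grow geometrically.** Write $\Delta(\hat z_T,z^\star)=E-k$, and suppose $k\ge1$. For $1\le j\le k$, let $\tau_j$ be the first $t$ with $\Delta(\hat z_t,z^\star)\le E-j$. Then $t_0<\tau_1\le\dots\le\tau_k\le T$.

If $r<\tau_i$, then $\Delta(\hat z_r,z^\star)\ge E-i+1$. Using the smallest such $i$ and the triangle inequality, for $r<\tau_j$ we get
$$\Delta(\hat z_r,\hat z_{\tau_j})\ge\#\{i\le j:r<\tau_i\}.$$
The right side sums to $P_j$ over $0\le r<\tau_j$. Thus Eq. (7) at $t=\tau_j$ gives
$$(1-\varepsilon)aP_j\le(1+\varepsilon)\kappa\tau_j+d/\theta.$$
Let $j_0:=\lceil d/(\theta\varepsilon at_0)\rceil=o(d)$. For $j>j_0$, we have $\varepsilon aP_j\ge\varepsilon ajt_0\ge d/\theta$, and so $cP_j\le\tau_j$.

**Step 3: Conclude.** Lemma D.2 and Eq. (6) give $k\le(\log T)/\Gamma_-+o(d)$. This also holds if $k\le0$. Hence, with high probability,
$$F_T\le\frac12+\varepsilon+\frac{\log T}{\Gamma_-d}+o(1).\tag{8}$$
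Since $F_T\le1$, letting $\varepsilon\to0$ proves the claim. ∎

### D.3 Margins under itemized users

For an itemized user, $S_t$ is a sum of functions of single coordinates. Let $Y_t(i)$ be the score of $z^\star$ minus the score of $z^\star$ with coordinate $i$ flipped. Given $\mathcal F_t$, the coordinates of $\hat z_t$ are independent, and
$$\mathbb P\big(\hat z_t(i)=z^\star(i)\mid\mathcal F_t\big)=\tfrac12\big(1+\tanh(\beta Y_t(i)/2)\big).$$
At $\beta=\infty$, the hyperbolic tangent is read as the sign, with $\operatorname{sign}0=0$. In particular, a coordinate disagrees with the sign of a nonzero margin with probability at most $e^{-\beta|Y_t(i)|}$.

Write $Y_t(i)-Y_{t-1}(i)=R_t(i)+G_t(i)$, where the two terms are as follows.

- The response terms $R_t(i)=2\lambda hA_t(i)z^\star(i)$ are independent across $i$ given $\mathcal F_{t-1}$. Each is zero with probability $1-q$. Otherwise it is $\pm2\lambda h$, with mean $\lambda\alpha\tanh(\beta Y_{t-1}(i)/2)$.
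- The user term $G_t(i)$ is zero unless round $t$ addresses $i$. In that case it equals $\log\frac{W(U_t\mid x)}{W(U_t\mid x')}$, where $U_t\sim W(\cdot\mid x)$ and $x,x'$ are determined by $(\mathcal F_{t-1},A_t)$.

There are $\theta\in(0,1]$ and $y_0>0$, independent of $d$, such that
$$\mathbb E[e^{\theta R_t(i)}\mid\mathcal F_{t-1}]\le e^{-\theta(1-\varepsilon)a}\ \text{ if }Y_{t-1}(i)\le-y_0,\qquad\mathbb E[e^{\theta G_t(i)}\mid\mathcal F_{t-1},A_t]\le e^{\theta(1+\varepsilon)\kappa\mathbf 1\{i_t=i\}},\tag{9}$$
$$\mathbb E[e^{-\theta R_t(i)}\mid\mathcal F_{t-1}]\le1\ \text{ if }Y_{t-1}(i)\ge y_0,\qquad\mathbb E[e^{-\theta G_t(i)}\mid\mathcal F_{t-1},A_t]\le1.\tag{10}$$

To see this, choose $y_0$ with $\tanh(\beta y_0/2)\ge1-\varepsilon/2$. For small $\theta$, the first expectation in Eq. (9) is at most
$$1+q\big[-\theta\lambda\alpha(1-\varepsilon/2)+(2\theta\lambda h)^2\big]\le1-\theta(1-\varepsilon)a.$$
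The response bound in Eq. (10) follows by symmetry. The user bound in Eq. (9) is Hoeffding's lemma. The one in Eq. (10) follows from Jensen's inequality, because $e^{-G_t(i)}$ has conditional mean one.

**Lemma D.3** (Unaddressed constraints are guessed and reinforced). *There is $c_0>0$ with the following property. Suppose $qn\to\infty$ and the first $n$ rounds always address at most $o(d)$ constraints. Then each of the sets $\{i:Y_n(i)\ge c_0qn\}$ and $\{i:Y_n(i)\le-c_0qn\}$ has size at least $(\frac12-o_P(1))d$.*

*Proof.* The conditional law of $R_t(i)$ depends only on $Y_{t-1}(i)$. Generate these terms from independent uniform variables, one for each $(t,i)$. Using the same variables, define chains $Y^\circ(i)$ with the user terms omitted. These chains are i.i.d., and $Y(i)=Y^\circ(i)$ until $i$ is first addressed.

By time $n$, the chain $Y^\circ(i)$ makes $\mathrm{Bin}(n,q)$ nonzero steps on $2\lambda h\mathbb Z$. Each increases $|Y^\circ(i)|$ with conditional probability at least
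$$p:=\tfrac12\big(1+\tanh h\cdot\tanh(\beta\lambda h)\big)>\tfrac12.$$
Comparison with a $p$-biased walk gives $|Y_n^\circ(i)|\ge c_0qn$ with probability tending to one, where $c_0=\lambda h(2p-1)$. The law of $Y_n^\circ(i)$ is symmetric, so each sign has probability tending to $\frac12$. Apply the law of large numbers over $i$ and discard the addressed constraints. ∎

### D.4 Proof of Theorem 4.2(a) for itemized users

Lemma D.1 covers $T\le t_0$, so let $T>t_0$. Put $y:=c_0qt_0$, so that $y/\log d\to\infty$. By Lemma D.3, the set $\mathcal I:=\{i:Y_{t_0}(i)\le-y\}$ has size at least $(\frac12-o_P(1))d$.

For $i\in\mathcal I$, let $\sigma_i$ be the first $u\ge1$ with $Y_{t_0+u}(i)>-y/2$. Let $N_i(u)$ count the rounds in $(t_0,t_0+u]$ that address $i$.

**Step 1: A correction costs time proportional to its delay.** Define
$$X_i(u):=Y_{t_0+u}(i)-Y_{t_0}(i)+(1-\varepsilon)au-(1+\varepsilon)\kappa N_i(u).$$
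For large $d$, Eq. (9) shows that $e^{\theta X_i(u\wedge\sigma_i)}$ is a supermartingale started at one. By Ville's inequality, with probability at least $1-de^{-\theta y/2}\to1$, we have $X_i(u\wedge\sigma_i)<y/2$ for all $i\in\mathcal I$ and all $u$.

At a finite $\sigma_i$, the margin has risen by more than $y/2$. Therefore $(1-\varepsilon)a\sigma_i\le(1+\varepsilon)\kappa N_i(\sigma_i)$, which implies $c\sigma_i\le N_i(\sigma_i)$.

**Step 2: Corrections compete for rounds.** List the values $\sigma_i\le T$ as $\tau_1\le\dots\le\tau_k$. Each round addresses at most one constraint, so the counts $N_i(\sigma_i)$ of the first $j$ sum to at most $\tau_j$. Hence $cP_j\le\tau_j$ for all $j$. Lemma D.2 with $j_0=1$ gives $k\le(\log T)/\Gamma_-+o(d)$.

Every other $i\in\mathcal I$ has $Y_T(i)\le-y/2$. All coordinates with such margins are wrong in $\hat z_T$, except with probability at most $de^{-\beta y/2}\to0$. So Eq. (8) holds with high probability, and we conclude as before. ∎

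### D.5 Proof of Theorem 4.2(b)

If $T<d^3$, then $\Phi(T)=\frac12+o(1)$. A constant encoder makes $\hat z_T$ independent of $z^\star$ and attains this value. So let $T\ge d^3$.

**Step 1: The strategy.** Choose inputs $x^+,x^-$ with $\mathrm{KL}(W(\cdot\mid x^+)\|W(\cdot\mid x^-))=\kappa$.

In the first phase, the user addresses constraints $1,\dots,d$ in order, each for $d^2$ rounds, with encoder $z\mapsto x^{z(i)}$. Let $\tilde z$ be the maximum-likelihood estimate from these $d^3$ messages alone.

Call $i$ *settled* once the model's margin in favor of $\tilde z(i)$ has been at least $\sqrt d$ at some time, including during the first phase. After that phase, this can be read from the transcript.

In the second phase, each round addresses the smallest unsettled $i$. The encoder sends $x^+$ if $z(i)=\tilde z(i)$, and $x^-$ otherwise. When all constraints are settled, the encoder is constant.

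**Step 2: Four events of high probability.**

1. We have $\tilde z=z^\star$, by Hoeffding's inequality and a union bound.
2. At least $(\frac12-\varepsilon)d$ margins reach $\sqrt d$ in the first phase. This is Lemma D.3 with $n=d^2$, since only constraint $1$ is addressed by then.
3. No margin falls to $\sqrt d/2$ or below after reaching $\sqrt d$. By Eq. (10), $e^{-\theta Y_t(i)}$ is a supermartingale between those two times. The failure probability is thus at most $de^{-\theta\sqrt d/2}$.
4. For all $i$ and $t\ge d^3$, $Y_t(i)$ is at least the sum of the conditional means of its $2t$ terms $R_r(i),G_r(i)$, minus $\varepsilon at$. These terms are uniformly bounded. Azuma's inequality bounds the failure probability by $d\sum_{t\ge d^3}e^{-c_1a^2t}$ for a constant $c_1>0$. This tends to zero because $a\ge\lambda\alpha/d$ for large $d$.

**Step 3: Each correction multiplies the elapsed time by at most $e^{\Gamma_+}$.** Work on these four events. The conditional mean of $R_r(i)$ is at least $-a$. That of $G_r(i)$ is nonnegative, and it equals $\kappa$ when a second-phase round addresses $i$.

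Suppose the user turns to constraint $i$ after round $t'\ge d^3$, and $i$ is still unsettled at time $t-1\ge t'$. Then
$$\sqrt d>Y_{t-1}(i)\ge\kappa(t-1-t')-(1+\varepsilon)at.$$
For large $d$ we have $\sqrt d+\kappa\le\varepsilon ad^3$. Hence $\kappa(t-t')\le(1+2\varepsilon)at$, that is, $t\le e^{\Gamma_+}t'$. So $i$ is settled by time $e^{\Gamma_+}t'$.

**Step 4: Conclude.** By time $T$, the number of settled constraints is at least
$$\min\Big\{d,\ \big(\tfrac12-\varepsilon\big)d+\Big\lfloor\frac{\log(T/d^3)}{\Gamma_+}\Big\rfloor\Big\}.$$
Their margins exceed $\sqrt d/2$. All coordinates with such margins are correct in $\hat z_T$, except with probability at most $de^{-\beta\sqrt d/2}$.

The strategy does not depend on $\varepsilon$. Using Eq. (6) and letting $\varepsilon\to0$ proves the accuracy bound. If $\log T\ge(\frac12+\eta)\Gamma d$, then for small $\varepsilon$ and large $d$ the minimum equals $d$, which gives exact recovery. ∎

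### D.6 Proofs of Theorem 4.2(c) and Corollary 4.3

Part (c) is the case $n=k=0$ of Proposition 5.1, whose proof uses only Corollary 3.2 and Lemma D.1.

For the corollary, part (b) gives $\log T^\star\le(\frac12+o(1))\Gamma d$ in every case. Success requires $F_T=1$. So part (a) gives the matching lower bound where it applies, and part (c) gives $\log T^\star\ge(1-o(1))\ell/(2C)$. Finally, $\Gamma d=\Theta(\ell)$.

For the single-turn claims, $\kappa>0$ implies that $W$ has positive capacity. By the channel coding theorem (Shannon, 1948), every rate below capacity is achievable with vanishing average error under maximum-likelihood decoding. So $O(d)$ messages suffice. Alternatively, sending each coordinate $O(\log d)$ times suffices, by Hoeffding's inequality and a union bound. ∎

## E PROOFS FOR SECTION 5

### E.1 Proof of Proposition 5.1

The bound is trivial unless $Mn\le d/2$, so assume this. Recaps are functions of the transcript and add no factor depending on $z^\star$ to its probability. Lemma D.1 therefore applies, and for $s=\min\{T,t_0\}$ it gives
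$$F_s\le\frac12+\sqrt{\frac{Mn}{2d}}+o_P(1).$$
This settles the case $T\le t_0$.

For $T>t_0$, include each recap in that round's $g_t$. Each user message enters the score at most $k+1$ times, so $m_t=(k+1)M(n+t)$ is a budget, with $m_0=O(d)$. With $b:=1-1/\cosh h$,
$$B_r(z,z')=-\Delta(z,z')\log(1-qb)\ge qb\,\Delta(z,z').$$
Apply Corollary 3.2 with $\rho=qb\Delta$, $s=t_0$ and $\delta=1/d$, and divide by $qbd=b\ell$. With high probability,
$$F_T-F_{t_0}\le\frac{\Delta(\hat z_{t_0},\hat z_T)}d\le\frac{3(k+1)M(\log_2T+1)}{2\lambda b\ell}+O\Big(\frac1{qt_0}\Big)=(k+1)\,C\,\frac{\log T}\ell+o(1).\qquad∎$$

### E.2 Proof of Proposition 5.2

The user cycles through the constraints $n$ times with encoders $z\mapsto x^{z(i)}$, so $T=dn$. Let $\kappa'>0$ be the smaller of the two KL divergences between $W(\cdot\mid x^+)$ and $W(\cdot\mid x^-)$. Given $z^\star$, each margin receives $n$ independent user terms in $[-M,M]$, each with mean at least $\kappa'$.

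**Window.** By Hoeffding's inequality, these terms sum to at least $\kappa'n/2$, except with probability $e^{-\Omega(n)}$. The retained responses contribute at least $-2\lambda hw$. Take $n=\lceil C'(w+\log d)\rceil$ with a large constant $C'$. Then with high probability every margin is at least $\kappa'n/4$.

**Snowballing.** The weights of the $n$ terms are each at most $T$, and they sum to at least $T(n-1)/2$. By Hoeffding's inequality, the weighted sum is at least $\kappa'T(n-1)/4$, except with probability $e^{-\Omega(n)}$. The responses contribute at least $-2\lambda hT$. Take $n=\lceil C'\log d\rceil$. Again, with high probability every margin is at least $\kappa'n/4$.

In both cases, given these margins, $\hat z_T\ne z^\star$ with probability at most $de^{-\beta\kappa'n/4}$. This tends to zero when $C'$ is large enough. ∎
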